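# Unavoidable Ridges in Hybrid Spectral Covariance Kernels with Polynomially Bounded Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid spectral method builds space-time covariance kernels by giving each spatial Fourier mode damped linear dynamics of finite order $P$, with coefficients set by dispersion relations. Its original oscillator kernels have a ridge: the third time derivative jumps at zero time lag, even between distinct sites. We determine how far dispersion relations of at most polynomial growth can weaken this ridge. Under that condition, a kernel with $4P-1$ continuous derivatives away from the origin has a rational spectral density, and a kernel is infinitely differentiable there exactly when its spectral density is rational with a hypoelliptic denominator. For a Matérn spatial marginal of smoothness $\nu$, the ridge can be removed if and only if $2\nu$ is a fraction with denominator at most $P$. For every other $\nu$, the largest possible number of continuous derivatives away from the origin is exactly $4P-2$. For $P\ge2$ we attain this optimum with temporal correlations that dip arbitrarily close to $-1$. Finally, an Ornstein-Uhlenbeck construction shows that the growth condition cannot be dropped when only the spatial smoothness is prescribed.

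## I. INTRODUCTION

The predictions of a spatiotemporal Gaussian process depend strongly on the singularities of its covariance kernel [1]. A singularity at the origin expresses the roughness of the process. A singularity along the hyperplane of zero time lag, called a *ridge*, is harder to justify, because it couples very fast fluctuations at distinct sites. Stein showed that pronounced ridges cause discontinuities in the limiting correlations of increments [2]. They occur in separable kernels of finite smoothness and in many non-separable ones.

Cressie and Huang constructed non-separable kernels by assigning a temporal covariance to each spatial frequency [3]. Hristopulos developed this idea into the *hybrid spectral method* [4]. There, the temporal covariance is the Green's function of an ordinary differential equation (ODE) whose coefficients vary with the spatial frequency. Applied to the linear damped harmonic oscillator (LDHO), the method yields explicit kernels with a deep hole effect, without solving a partial differential equation (PDE). Other dispersion relations and higher-order ODEs are proposed in [4] as extensions. Modes of finite order also underlie state-space Gaussian processes [5] and diffusion-based Matérn fields with integer temporal exponent [6].

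Earlier work gives families of kernels with weak or absent ridges. Stein's spectral densities $\{(a_1^2+|\mathbf k|^2)^{\alpha_1}+(a_2^2+\omega^2)^{\alpha_2}\}^{-s}$ are ridge-free for integer $\alpha_1,\alpha_2$ [2]. They reach arbitrary spatial smoothness through non-integer $s$, in which case the modes have no finite order. For the generalized covariances with spectral density $(|\mathbf k|^{2\alpha}+\omega^2)^{-P}$ and non-integer $\alpha>1$, Stein found a ridge term $|\tau|^{2P+1}$ [7, Eq. (21)]. He also remarked that rational spectral densities reach only a countable, nowhere dense set of smoothness exponents. Horrell and Stein gave oscillatory models of flexible smoothness, which are in general not rational in $\omega$ [8]. We know of no earlier determination of the best regularity possible at a given order.

We solve this problem for dispersion relations of polynomial growth. Outside an explicit discrete set of spatial smoothness values, the optimal ridge order is $4P-1$. The kernels of [4] have ridge order $2P-1$, and the expansion in [7] gives $2P+1$. Our bound holds in every spatial dimension and covers anisotropy, advection and sums of kernels. For the oscillator, the $|\tau|^3$ ridge can be weakened to order seven while keeping a deep hole. It cannot be weakened further unless $4\nu$ is an integer.

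Section II fixes definitions, and Section III computes the ridges of a hybrid kernel. Section IV proves the sharp bound. Section V constructs optimal oscillatory kernels and treats the LDHO in detail. Section VI examines faster-growing dispersion, and Section VII concludes. The longer proofs are in the Appendices.

## II. METHODS AND PROCEDURES

### A. Notation and Definitions

Lags are $(\mathbf r,\tau)\in\mathbb R^d\times\mathbb R$, frequencies are $(\mathbf k,\omega)$, and $\langle\mathbf k\rangle\triangleq(1+|\mathbf k|^2)^{1/2}$. We write $a\lesssim b$ if $a\le cb$ with $c$ independent of the frequency variables, and $a\asymp b$ if $a\lesssim b\lesssim a$. Relations between spectral quantities are understood almost everywhere (a.e.). The class of $n$ times continuously differentiable functions is $\mathcal C^n$.

Every kernel $C$ is real and nonzero, with an integrable spectral density $S\ge0$. Its *temporal Fourier modes* $\rho$ and *spatial spectrum* $f$ are given by

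$$
\rho(\mathbf k,\tau)=\frac1{2\pi}\int e^{i\omega\tau}S(\mathbf k,\omega)\,d\omega,\qquad f(\mathbf k)=\rho(\mathbf k,0).
$$

Thus $C(\mathbf r,\tau)=(2\pi)^{-d}\int e^{i\mathbf k\cdot\mathbf r}\rho(\mathbf k,\tau)\,d\mathbf k$ is the spatial inverse Fourier transform (IFT) of $\rho$, and $|\rho|\le f$.

**Definition 1 (Marginal properties).** Let $\nu>0$ and $\gamma\triangleq2\nu+d$. The kernel has *spatial smoothness* $\nu$ if $f(\mathbf k)=|\mathbf k|^{-\gamma+o(1)}$ as $|\mathbf k|\to\infty$. It has a *Matérn marginal* of smoothness $\nu$ if $f=\langle\mathbf k\rangle^{-\gamma}$, after normalizing variance and range. Its *hole depth* is $-\inf_\tau C(\mathbf 0,\tau)/C(\mathbf 0,0)$.

**Definition 2 (Ridge order).** $R(C)$ is the smallest integer $n$ for which $C$ is not $\mathcal C^n$ on $\mathbb R^{d+1}\setminus\{0\}$. If there is none, then $R(C)=\infty$ and $C$ is *ridge-free*. A larger ridge order means a milder ridge.

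### B. Hybrid kernels

**Definition 3 (The class $\mathcal H_P$).** A kernel belongs to $\mathcal H_P$ if, for a.e. $\mathbf k$,

$$
S(\mathbf k,\omega)=\frac{N(\mathbf k,\omega)}{D(\mathbf k,\omega)},\qquad D=\omega^{2P}+\sum_{j=1}^{2P}a_j(\mathbf k)\,\omega^{2P-j}. \tag{1}
$$

Here $N(\mathbf k,\cdot)$ is a real polynomial of degree at most $2P-2$, and $D(\mathbf k,\cdot)$ has no real zero. The $a_j$ are real, measurable and *polynomially bounded* in $\mathbf k$. The kernel is *all-pole of order $P$* if $N=\sigma^2(\mathbf k)$ does not depend on $\omega$.

By the growth condition, there is a function $\Lambda(\mathbf k)=c\langle\mathbf k\rangle^M$, with $c,M\ge1$, such that all zeros of $D(\mathbf k,\cdot)$ satisfy $|\omega|\le\Lambda/2$.

**Remark 1 (Scope).** A generative ODE of order $2P$ in the sense of [4] gives an all-pole density with $D$ even in $\omega$. The Ornstein-Uhlenbeck (O-U) kernels of [4] lie in $\mathcal H_1$, and its LDHO kernels lie in $\mathcal H_2$. Moreover, $\mathcal H_P\subset\mathcal H_{P+1}$ and $\mathcal H_P+\mathcal H_{P'}\subset\mathcal H_{P+P'}$.

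### C. Classical tools

A *symbol* is a smooth function with $|\partial^\beta a|\lesssim\langle\mathbf k\rangle^{M-|\beta|}$ for some $M$ and every multi-index $\beta$. Integration by parts shows that its IFT is smooth off the origin and decays rapidly at infinity, with all derivatives. We also use the following results.

- **Hörmander's criterion** [9, Sec. 11.1]. A polynomial $L$ is *hypoelliptic* if every distribution $u$ is smooth wherever $L(-i\partial)u$ is smooth. This holds if and only if $|\operatorname{Im}\zeta|\to\infty$ as $|\zeta|\to\infty$ on the complex zero set of $L$.
- **Tarski-Seidenberg theorem** [9, App. A.2]. The maximum of a continuous semialgebraic function over a semialgebraic family of compact sets is semialgebraic in the parameter. A semialgebraic function of $t$ that decays faster than every power vanishes for large $t$.
- **Puiseux's theorem** [10, Ch. 7]. For large $t$, the zeros of a polynomial in $\omega$ with coefficients in $\mathbb C(t)$ are convergent series $\sum_{l\ge l_0}c_lt^{-l/e}$, where the positive integer $e$ depends on the zero.

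## III. RIDGES OF HYBRID KERNELS

At high temporal frequency, (1) has the expansion

$$
S(\mathbf k,\omega)=\sum_{n\ge1}\mu_n(\mathbf k)\,\omega^{-n-1},\qquad|\omega|\ge\Lambda(\mathbf k). \tag{2}
$$

The distribution $J_n\triangleq\mathrm{IFT}[\mu_n]$ measures the jump of $\partial_\tau^nC$ across $\tau=0$.

**Lemma 1 (Ridge amplitudes).** Let $C\in\mathcal H_P$. Then $|\mu_n|\lesssim\Lambda^nf$, so $J_n$ is tempered. If $C$ is $\mathcal C^n$ near $U\times\{0\}$ for an open set $U\subset\mathbb R^d$, then $J_1,\dots,J_n$ vanish on $U$. In particular, if $R(C)>n$, then $\mu_1,\dots,\mu_n$ are polynomials.

*Proof.* For $\tau\ge0$, the mode $\rho$ is $i$ times the sum of the residues of $e^{i\omega\tau}S$ in the upper half-plane. For $\tau\le0$, it is $-i$ times the sum in the lower half-plane. The residues of $\omega^nS$ add up to $\mu_n$, so

$$
\partial_\tau^n\rho(\mathbf k,0+)-\partial_\tau^n\rho(\mathbf k,0-)=i^{n+1}\mu_n(\mathbf k). \tag{3}
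$$

On either half-line, $y(s)=\rho(\mathbf k,s/\Lambda)$ solves a monic ODE of order $2P$ whose characteristic roots lie in the closed unit disc. For solutions of such equations, the maximum of $|y|$ on a unit interval is a positive continuous function of the roots and of the unit vector of initial data. By compactness, it has a positive lower bound depending only on $P$.

Since $|y|\le f$, the derivatives of $y$ of order below $2P$ are therefore $\lesssim f$ at every point. The ODE extends this to all orders. Hence $|\partial_\tau^n\rho|\lesssim\Lambda^nf$ uniformly in $\tau\ne0$, and (3) gives the bound on $\mu_n$.

For a test function $\varphi$, put

$$
g_\varphi(\tau)=\int C(\mathbf r,\tau)\varphi(\mathbf r)\,d\mathbf r=(2\pi)^{-d}\int\rho(\mathbf k,\tau)\hat\varphi(-\mathbf k)\,d\mathbf k.
$$

By dominated convergence and (3), the $l$th derivative of $g_\varphi$ jumps at zero by $i^{l+1}\langle J_l,\varphi\rangle$. If $\varphi$ is supported in $U$, then $g_\varphi$ is $\mathcal C^n$ near zero, so these jumps vanish for $l\le n$. Finally, a distribution supported at the origin has a polynomial Fourier transform. ∎

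**Corollary 1 (Rapidly decaying spatial spectra).** If $C\in\mathcal H_P$ and $f$ decays faster than every power, then $R(C)\le2P-1$.

*Proof.* Otherwise $\mu_1,\dots,\mu_{2P-1}$ are polynomials that tend to zero, so they vanish. Then $N=DS=O(1/\omega)$, which forces $S=0$. ∎

**Remark 2 (The original kernels).** In [4], $f$ is proportional to $e^{-\epsilon|\mathbf k|^2}$ or $e^{-\epsilon|\mathbf k|}$. Its O-U kernels therefore have $R=1$. Its LDHO kernels have finite second spectral moments, and so $R=3$. With these marginals, no other polynomially bounded dispersion relation does better.

## IV. SMOOTHNESS LIMIT OF THE HYBRID SPECTRAL APPROACH

### A. Rigidity

Although the coefficients in (1) are arbitrary measurable functions, a finite amount of smoothness forces the kernel to solve a PDE.

**Theorem 1 (Smooth hybrid kernels solve PDEs).** Let $C\in\mathcal H_P$.

(a) If $R(C)\ge4P$, then $S=N_*/D_*$ for coprime real polynomials in $(\mathbf k,\omega)$ with $\deg_\omega D_*\le2P$. Consequently,

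$$
D_*(-i\partial)\,C=N_*(-i\partial)\,\delta. \tag{4}
$$

(b) $C$ is ridge-free if and only if $S$ has this form with $D_*$ hypoelliptic.

*Proof.* For (a), we apply the uniqueness argument for Padé approximants [11] over the field $\mathbb R(\mathbf k)$. Set $\mu_0=0$. By Lemma 1, $\mu_0,\dots,\mu_{4P-1}$ are polynomials. The $2P$ equations

$$
\sum_{j=0}^{2P}q_j\,\mu_{j+l}=0,\qquad l=0,\dots,2P-1,
$$

have $2P+1$ unknowns. They thus have a nonzero solution in polynomials $q_j(\mathbf k)$.

Let $D_*=\sum_jq_j\omega^j$, and let $N_*$ be the part of $D_*S$ with non-negative powers of $\omega$ in the expansion (2). Then $N_*$ is a polynomial in $(\mathbf k,\omega)$, and $D_*S-N_*=O(\omega^{-2P-1})$. Multiplying by $D$ gives $D_*N-N_*D=O(1/\omega)$. The left side is a polynomial in $\omega$, so it vanishes. Since $D_*(\mathbf k,\cdot)\not\equiv0$ for a.e. $\mathbf k$, cancelling common factors proves (a).

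Part (b) is proved in Appendix A. ∎

### B. The optimal ridge order

Define the discrete set

$$
E_P\triangleq\{\nu>0:\ 2j\nu\in\mathbb Z\text{ for some }j\in\{1,\dots,P\}\}.
$$

Thus $E_1$ consists of the positive multiples of $1/2$, and $E_2$ of the positive multiples of $1/4$. Note that $2j\nu\in\mathbb Z$ if and only if $j\gamma\in\mathbb Z$.

**Lemma 2 (Decay exponents of rational spectra).** Let $s(t,\omega)$ be a real rational function whose denominator has degree at most $2P$ in $\omega$. Suppose that $s(t,\cdot)$ is integrable for a.e. real $t$ with $|t|$ large. If $\int s(t,\omega)\,d\omega=t^{-\gamma+o(1)}$ as $t\to+\infty$ outside a null set, then $j\gamma\in\mathbb Z$ for some $j\in\{1,\dots,P\}$.

*Proof.* See Appendix B. ∎

**Lemma 3 (Partial converse of Lemma 1).** Let $C$ be all-pole, with $\sigma^2$ a polynomial and every $a_j$ a symbol. Suppose that, for some $\kappa\in(0,1]$ and all multi-indices $\beta$ in $(\mathbf k,\omega)$,

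$$
D\gtrsim1,\qquad|\partial^\beta D|\lesssim\langle\mathbf k\rangle^{-\kappa|\beta|}D\qquad\text{on }\mathbb R^{d+1}. \tag{5}
$$

If $\mu_1,\dots,\mu_n$ are polynomials, then $R(C)>n$.

*Proof.* See Appendix C. ∎

**Theorem 2 (Sharp bound).** Let $d,P\ge1$ and $\nu>0$.

(a) If $\nu\notin E_P$, every $C\in\mathcal H_P$ of spatial smoothness $\nu$ satisfies

$$
R(C)\le4P-1.
$$

Equality holds for an isotropic all-pole kernel of order $P$ with a Matérn marginal.

(b) If $\nu\in E_P$, there is a ridge-free isotropic all-pole kernel of order at most $P$ with a Matérn marginal of smoothness $\nu$.

*Proof.* Suppose that $R(C)\ge4P$, so that $S=N_*/D_*$ by Theorem 1. For a.e. unit vector $\mathbf u$, this identity and the assumed properties of $S$ hold at $\mathbf k=t\mathbf u$ for a.e. $t\in\mathbb R$. Lemma 2, applied on such a line, gives $\nu\in E_P$. This proves the bound.

For the constructions, take $z>0$, $B=\langle\mathbf k\rangle^z$ and

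$$
S=2j\sin\!\Big(\frac\pi{2j}\Big)\,\frac{\langle\mathbf k\rangle^{-\gamma}B^{2j-1}}{\omega^{2j}+B^{2j}}. \tag{6}
$$

Integration over $\omega$ gives $f=\langle\mathbf k\rangle^{-\gamma}$. Each $\mathbf k$-derivative of the denominator gains a factor $\langle\mathbf k\rangle^{-1}$, and each $\omega$-derivative gains $B^{-1}$. Hence (5) holds with $\kappa=\min(1,z)$.

For (a), choose $j=P$ and $z=\gamma/(2P-1)$. The numerator is constant, so this kernel belongs to Stein's family [2]. The coefficients $\mu_1,\dots,\mu_{4P-2}$ are constants, and Lemma 3 gives $R(C)\ge4P-1$.

For (b), choose $j\le P$ with $j\gamma\in\mathbb Z$, and let $z=2m-\gamma$ with $m=\lceil\gamma\rceil$. Then $B^{2j}$ and $\langle\mathbf k\rangle^{-\gamma}B^{2j-1}$ are powers of $1+|\mathbf k|^2$. Their exponents $2jm-j\gamma$ and $(2j-1)m-j\gamma$ are non-negative integers. All $\mu_n$ are therefore polynomials, and Lemma 3 gives $R(C)=\infty$. ∎

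**Remark 3 (Cost of smoothness).** For rational $\nu$, the least order that permits a ridge-free kernel is the denominator of $2\nu$. For example, $\nu=0.7$ requires $P=5$. For irrational $\nu$, one can have $n$ continuous derivatives off the origin exactly when $P\ge(n+2)/4$.

**Remark 4 (Coherence between sites).** Let $s(\mathbf r,\omega)$ be the spatial IFT of $S$, which is the cross-spectrum of two sites. If $|s(\mathbf r,\omega)|\lesssim\langle\omega\rangle^{1-4P}s(\mathbf 0,\omega)$ locally uniformly in $\mathbf r\ne\mathbf 0$, then $g_\varphi$ is $\mathcal C^{4P-1}$ for every $\varphi$ supported off the origin. The proof of the bound uses nothing more. For $\nu\notin E_P$, the coherence therefore cannot decay this fast locally uniformly, let alone exponentially.

### C. Location of the ridge

A ridge confined to large distances might be harmless. For regular dispersion relations, it must reach the origin.

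**Theorem 3 (Local bound).** Let $C\in\mathcal H_P$ be all-pole of order $P$, with $\sigma^2$ and the $a_j$ equal to symbols outside a bounded set. If $C$ has spatial smoothness $\nu\notin E_P$, then it is not $\mathcal C^{4P-1}$ on any punctured neighborhood of the origin.

*Proof.* See Appendix D. ∎

## V. OPTIMAL KERNELS BASED ON THE HARMONIC OSCILLATOR

### A. Optimal ridge order with a deep hole

A main attraction of the kernels in [4] is their deep hole effect. This feature is compatible with the optimal ridge order.

Let $P\ge2$, $m=\lceil\gamma\rceil$, $0<b\le1$ and $\epsilon>0$. Define

$$
B=(1+b|\mathbf k|^2)^{m/2},\qquad F(h)=\frac1{2\pi}\int_{\mathbb R}\frac{dx}{(x^2-1)^2(x^2+1)^{P-2}+h}.
$$

The function $F$ is a decreasing bijection of $(0,\infty)$. Let $h(\mathbf k)$ solve $F(h)=B\langle\mathbf k\rangle^{-\gamma}/\epsilon$, and set

$$
S=\frac{\epsilon B^{2P-2}}{(\omega^2-B^2)^2(\omega^2+B^2)^{P-2}+h(\mathbf k)B^{2P}}. \tag{7}
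$$

The only coefficient that need not be a polynomial is the constant term of the denominator. It is the last to enter the expansion (2), and it alone is used to match the spatial marginal.

**Theorem 4 (Optimal oscillatory kernels).** Let $P\ge2$, $\nu>0$ and $\eta>0$. For suitable $b$ and $\epsilon$, the kernel (7) lies in $\mathcal H_P$, has a Matérn marginal of smoothness $\nu$, satisfies $R(C)\ge4P-1$, and has hole depth greater than $1-\eta$.

*Proof.* See Appendix E. ∎

### B. The three smoothness regimes

An *oscillator kernel* is a member of $\mathcal H_2$ of the form

$$
S=\frac{\sigma^2}{(\omega^2-\omega_0^2)^2+\omega^2/\tau_c^2},\qquad\text{so that}\qquad f=\frac{\sigma^2\tau_c}{2\omega_0^2}. \tag{8}
$$

Here $\sigma,\omega_0,\tau_c$ are positive functions of $\mathbf k$, and $Q\triangleq\omega_0\tau_c$ is the quality factor. For $Q>1/2$, the modes are [4]

$$
\rho=f\,e^{-|\tau|/2\tau_c}\Big(\cos\omega_d\tau+\frac{\sin\omega_d|\tau|}{2\omega_d\tau_c}\Big),\qquad 2\omega_d\tau_c=\sqrt{4Q^2-1}. \tag{9}
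$$

Their minimum over $\tau$ is $-f\exp(-\pi/\sqrt{4Q^2-1})$.

**Theorem 5 (Oscillator kernels).** Among oscillator kernels with a Matérn marginal of smoothness $\nu$, the following hold.

(a) If $2\nu\in\mathbb Z$, there are ridge-free kernels with hole depth arbitrarily close to $1$.

(b) If $4\nu$ is an odd integer, every kernel with $R(C)\ge8$ has $Q=1/\sqrt2$ a.e. and hole depth at most $e^{-\pi}\approx0.043$. Ridge-free kernels come arbitrarily close to this depth.

(c) If $4\nu\notin\mathbb Z$, then $R(C)\le7$. There are kernels with $R(C)=7$ and hole depth arbitrarily close to $1$.

*Proof.* Part (c) follows from Theorems 2 and 4, since (7) has the form (8) when $P=2$. Parts (a) and (b) are proved in Appendix F. ∎

### C. Constant quality factor

In [4], frequency and damping are tied to one dispersion function, so $Q$ is constant. For generic $\nu$ and $Q$, this costs two derivatives.

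**Proposition 1 (Tied dispersion relations).** Let $2\nu\notin\mathbb Z$ and fix $Q\ne1/\sqrt2$. Among oscillator kernels with this constant quality factor and a Matérn marginal of smoothness $\nu$, the largest ridge order is $5$.

*Proof.* If $R(C)\ge6$, then $\mu_3=\sigma^2$ and $\mu_5=(2-Q^{-2})\sigma^2\omega_0^2$ are polynomials. Hence $f^2=Q^2\sigma^4/(4\omega_0^6)$ is rational. Since $f^2=(1+|\mathbf k|^2)^{-\gamma}$, this forces $\gamma\in\mathbb Z$, a contradiction.

Conversely, take $\omega_0=\langle\mathbf k\rangle^{\gamma/3}$ and $\sigma^2=2/Q$. Then $D\asymp(\omega^2+\omega_0^2)^2$, and Lemma 3 applies with $\kappa=\min(1,\gamma/3)$ and $n=4$. ∎

**Table I. Largest ridge order of oscillator kernels**

| Spatial marginal | Quality factor | Largest $R(C)$ |
|---|---|---|
| As in [4] | Unrestricted | $3$ |
| Matérn, $2\nu\notin\mathbb Z$ | Constant, $\ne1/\sqrt2$ | $5$ |
| Matérn, $4\nu\notin\mathbb Z$ | Unrestricted | $7$ |
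| Matérn, $4\nu\in\mathbb Z$ | Unrestricted | $\infty$ |

## VI. ORNSTEIN-UHLENBECK KERNELS WITH FASTER DISPERSION

Entire functions of slow growth define differential operators of infinite order that are still local, as is known from the theory of ultradistributions [12]. We use this idea to show that the growth condition in Definition 3 is needed. Let

$$
B(\mathbf k)=\prod_{n\ge0}\big(1+4^{-n}|\mathbf k|^2\big),\qquad f(\mathbf k)=\frac{B(2^{-\gamma/2}\mathbf k)}{B(\mathbf k)}. \tag{10}
$$

The rate $B$ exceeds every power of $|\mathbf k|$ at infinity, but it is at most $\exp\{c\log^2(2+|\mathbf k|)\}$.

**Theorem 6 (Ridge-free first-order kernels).** For every $\nu>0$, the O-U modes $\rho=fe^{-B|\tau|}$ given by (10) define a ridge-free kernel with $f\asymp\langle\mathbf k\rangle^{-\gamma}$.

*Proof.* See Appendix G. ∎

**Remark 5 (Temporal roughness).** For every $n\ge1$ and small $|\tau|$, this kernel satisfies

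$$
C(\mathbf 0,0)-C(\mathbf 0,\tau)\ge c\int_{B|\tau|\ge1}f\,d\mathbf k\ge c_n|\tau|^{2\nu/n}.
$$

Its temporal marginal is therefore not Hölder continuous of any order.

## VII. CONCLUSIONS

For polynomially bounded dispersion relations, we have determined the best smoothness that a hybrid kernel of given order and spatial smoothness can have away from the origin.

1. Ridge-free hybrid kernels solve hypoelliptic PDEs with constant coefficients. At order $P$, they exist only for $\nu\in E_P$.
2. For every other $\nu$, the optimal ridge order is $4P-1$. When $P\ge2$, it is attained with an exact Matérn marginal and a hole depth arbitrarily close to one.

Our bounds concern the order of the ridge and leave its magnitude open. The optimal kernels are specified through their spectra, so, unlike those of [4], they generally require a one-dimensional numerical Hankel transform. We do not know whether an exactly Matérn marginal with $\nu\notin E_P$ can be made ridge-free by faster-growing dispersion. It would also be useful to find the optimal ridge order when the temporal smoothness is prescribed as well.

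## APPENDIX A: PROOF OF THEOREM 1(b)

If $D_*$ is hypoelliptic, then (4) shows that $C$ is smooth off the origin.

Conversely, let $C$ be ridge-free, so that (4) holds. Take a test function $\chi$ equal to one near the origin. Then $D_*(-i\partial)(\chi C)=N_*(-i\partial)\delta+\psi$ for a test function $\psi$. Fourier transformation gives

$$
D_*\,\widehat{\chi C}=N_*+\hat\psi\qquad\text{on }\mathbb C^{d+1}.
$$

Fix $L>0$ and let $Z=\{\zeta:D_*(\zeta)=0,\ |\operatorname{Im}\zeta|\le L\}$. On $Z$ we have $N_*=-\hat\psi$, which decays faster than every power of $|\zeta|$. The maximum of $|N_*|$ on $Z\cap\{|\zeta|=t\}$, taken as zero on the empty set, is semialgebraic in $t$. It therefore vanishes for all $t$ beyond some $t_0$.

Suppose that $D_*(\zeta_0)=0$ with $|\operatorname{Im}\zeta_0|<L$ and $|\zeta_0|>t_0$. Then $N_*$ vanishes at all zeros of $D_*$ near $\zeta_0$. These include a nonempty open part of an irreducible hypersurface, so an irreducible factor of $D_*$ divides $N_*$. This is impossible, because coprime real polynomials remain coprime over $\mathbb C$. Since $L$ is arbitrary, Hörmander's criterion holds. ∎

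## APPENDIX B: PROOF OF LEMMA 2

Write $s=p/q$ in lowest terms in $\mathbb R(t)[\omega]$, with $q$ monic. For all but finitely many $t$, the polynomials $p(t,\cdot)$ and $q(t,\cdot)$ are defined and coprime. By integrability, $q(t,\cdot)$ has no real zero for a.e. large $t$ *of either sign*, and $\deg p\le\deg q-2$.

Let $y=\sum_lc_lt^{-l/e}$ be a zero of $q$, with $e$ minimal. We claim that $e\le P$. The $e$ series $\sum_lc_l\zeta^lt^{-l/e}$ with $\zeta^e=1$ are distinct zeros, which form the *cycle* of $y$. Since $q$ is real, $\bar y=\sum_l\bar c_lt^{-l/e}$ is also a zero, with a cycle of the same length. The two cycles either coincide or are disjoint.

Suppose that they coincide. Then $\bar c_l=c_l\zeta^l$ for all $l$ and some $\zeta$ with $\zeta^e=1$. Choose $\eta$ with $\eta^2=\zeta$. Every $c_l\eta^l$ is then real, and $\eta^e=\pm1$. The identity

$$
q\Big(x^{-e},\sum_lc_lx^l\Big)=0
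$$

holds for all small complex $x\ne0$. Substitute $x=\eta v$ with $v>0$. This produces a real zero of $q(t,\cdot)$ at the real point $t=\pm v^{-e}$, for all small $v$, which is a contradiction. The cycles are thus disjoint, and $2e\le2P$.

For large positive $t$, each zero stays in one half-plane, because its imaginary part is a nonzero real Puiseux series. The residue of $s$ at $y$ is a rational expression in $t$ and $y$, also when $y$ is a multiple zero. It is therefore a convergent Laurent series in $t^{-1/e}$.

By the residue theorem, $\int s\,d\omega$ is a finite sum of such series, each with $e\le P$. Its leading exponent $-\gamma$ must occur in one of them. For that series, $e\gamma\in\mathbb Z$. ∎

## APPENDIX C: PROOF OF LEMMA 3

Write $\xi=(\mathbf k,\omega)$ and $x=(\mathbf r,\tau)$. Following the moment criterion of [2], it suffices to prove that $\langle\xi\rangle^n\partial_{\xi_j}^lS$ is integrable for every $j$ and large $l$. Indeed, every $x_j^lC$ is then $\mathcal C^n$, and so $C$ is $\mathcal C^n$ off the origin.

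Let $M_0=\deg\sigma^2$. Choose $\Lambda=c\langle\mathbf k\rangle^M$ with $M$ at least the order of every symbol $a_j$.

*1) The region $|\omega|\le\Lambda$.* Condition (5) gives $|\partial^\beta S|\lesssim\langle\mathbf k\rangle^{M_0-\kappa|\beta|}$. Since $\langle\xi\rangle\lesssim\langle\mathbf k\rangle^M$ here, integrability follows for large $l$.

*2) The region $|\omega|\ge\Lambda$.* Even for complex $\omega$, we have

$$
|D|\ge(|\omega|/2)^{2P},\qquad|\partial_{\mathbf k}^\beta D|\lesssim\langle\mathbf k\rangle^{-|\beta|}|\omega|^{2P},\qquad|\partial_\omega^lD|\lesssim|\omega|^{2P-l}.
$$

It follows that

$$
|\partial_\omega^lS|\lesssim\langle\mathbf k\rangle^{M_0}|\omega|^{-l},\qquad|\partial_{\mathbf k}^\beta S|\lesssim\langle\mathbf k\rangle^{M_0-|\beta|}.
$$

Since $\langle\xi\rangle\lesssim|\omega|$ in this region, the first bound settles the $\omega$-derivatives.

The Laurent coefficients of $\partial_{\mathbf k}^\beta S$ are the derivatives $\partial^\beta\mu_l$. If $|\beta|$ exceeds the degrees of $\mu_1,\dots,\mu_n$, then $\omega^{n+2}\partial_{\mathbf k}^\beta S$ is holomorphic on $|\omega|\ge\Lambda$ and bounded at infinity. The maximum principle gives

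$$
|\partial_{\mathbf k}^\beta S|\lesssim(\Lambda/|\omega|)^{n+2}\langle\mathbf k\rangle^{M_0-|\beta|}.
$$

Multiplying by $|\omega|^n$ and integrating over real $|\omega|\ge\Lambda$ leaves a multiple of $\Lambda^{n+1}\langle\mathbf k\rangle^{M_0-|\beta|}$. This is integrable in $\mathbf k$ for large $|\beta|$. ∎

## APPENDIX D: PROOF OF THEOREM 3

Suppose that $C$ is $\mathcal C^{4P-1}$ on a punctured ball. Write $a\doteq b$ if $a-b$ decays faster than every power at infinity.

*1) The coefficients $\mu_n$ are nearly polynomial.* Each $\mu_n$ is a polynomial in $\sigma^2$ and the $a_j$, and it is locally integrable by Lemma 1. Hence $\mu_n=a+b$, with $a$ a symbol and $b$ integrable and compactly supported.

For $n\le4P-1$, Lemma 1 gives $\mathrm{IFT}[a]=-\mathrm{IFT}[b]$ on a punctured ball, and $\mathrm{IFT}[b]$ is smooth. Thus $\mathrm{IFT}[a]$ is a Schwartz function plus a distribution supported at the origin. It follows that $\mu_n\doteq\pi_n$ for a real polynomial $\pi_n$.

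Moreover, $\pi_{2P-1}\ne0$. Otherwise $\mu_{2P-1}=\sigma^2$ would be integrable, non-negative and nonzero. Then $J_{2P-1}$ would be continuous and positive at the origin, and it could not vanish on a punctured ball.

*2) The coefficients $a_j$ are nearly rational.* Restrict to a generic line $\mathbf k=t\mathbf u$. For a.e. large $|t|$, we have $\sigma^2\gtrsim1$ and $f\le1$. Comparing coefficients in $DS=\sigma^2$ gives

$$
\mu_{2P-1+j}+a_1\mu_{2P-2+j}+\dots+a_j\mu_{2P-1}=0,\qquad j=1,\dots,2P.
$$

By induction, $a_j\doteq\tilde a_j$ for real rational functions $\tilde a_j(t)$. Let $\tilde D$ be the monic polynomial with these coefficients.

*3) The error does not affect the exponent.* Let $\lambda=x+iy$, with $y>0$, be a zero of $D$. On $[x-y,x+y]$ we have $D\lesssim y^2\Lambda^{2P-2}$. Therefore

$$
1\ge f\gtrsim\frac{\sigma^2}{y\Lambda^{2P-2}},
$$

and so $y\gtrsim\Lambda^{2-2P}$. For real $\omega$ it follows that $|\omega-\lambda|\gtrsim\Lambda^{1-2P}\langle\omega\rangle$, and hence $D\gtrsim\Lambda^{-4P^2}\langle\omega\rangle^{2P}$.

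Thus $\tilde D/D\to1$ as $|t|\to\infty$, uniformly in real $\omega$. The rational function $\pi_{2P-1}(t\mathbf u)/\tilde D$ is therefore integrable in $\omega$ for a.e. large $|t|$, and its integral is asymptotic to $2\pi f(t\mathbf u)$. Lemma 2 gives $\nu\in E_P$, a contradiction. ∎

## APPENDIX E: PROOF OF THEOREM 4

Substituting $\omega=Bx$ in (7) gives $f=\epsilon F(h)/B=\langle\mathbf k\rangle^{-\gamma}$. Put $\theta=m-\gamma\in[0,1)$. Since $B\langle\mathbf k\rangle^{-\gamma}\ge b^{m/2}$, we have $\sup h\to0$ as $\epsilon\to0$ with $b$ fixed. Take $\epsilon$ small enough that $h\le1$. Constants below may depend on $b$ and $\epsilon$.

*1) Regularity of $h$.* The only real zeros of $(x^2-1)^2(x^2+1)^{P-2}$ are double zeros at $\pm1$. Differentiating under the integral therefore gives $|F^{(n)}(h)|\asymp h^{-n-1/2}$, uniformly on $(0,1]$, for each $n\ge0$.

Consequently, $G(s)=\log F(e^s)$ has bounded derivatives of every positive order on $s\le0$, and $G'$ is bounded away from zero. Its inverse thus has bounded derivatives of every positive order. Applying the chain rule to $\log h=G^{-1}\big(\log(B\langle\mathbf k\rangle^{-\gamma}/\epsilon)\big)$, we obtain

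$$
h\asymp\langle\mathbf k\rangle^{-2\theta},\qquad|\partial^\beta h|\lesssim h\,\langle\mathbf k\rangle^{-|\beta|}. \tag{11}
$$

In particular, all coefficients of $D$ are symbols.

*2) Condition (5).* Let $V=\omega^2-B^2$, $W=\omega^2+B^2$ and $Y=|V|+\langle\mathbf k\rangle^{-\theta}W$. Then $D=V^2W^{P-2}+hB^{2P}$. Either $W\le3B^2$ or $|V|\ge W/3$, and in both cases $D\gtrsim\langle\mathbf k\rangle^{-2\theta}W^P$. Hence

$$
D\gtrsim Y^2W^{P-2}\gtrsim1.
$$

Since $B\gtrsim\langle\mathbf k\rangle$, we have $|\partial^\beta V|+|\partial^\beta W|\lesssim W\langle\mathbf k\rangle^{-|\beta|}$. For $|\beta|\ge1$ this gives

$$
|\partial^\beta V|\lesssim Y\langle\mathbf k\rangle^{\theta-|\beta|}\le Y\langle\mathbf k\rangle^{-(1-\theta)|\beta|},
$$

and also $|V|\le Y$. Leibniz's rule and (11) now yield (5) with $\kappa=1-\theta>0$.

*3) Ridge order.* Deleting the term $hB^{2P}$ from (7) changes $S$ by $O(\omega^{-4P})$, so it leaves $\mu_1,\dots,\mu_{4P-2}$ unchanged. What remains is a ratio of polynomials in $(\mathbf k,\omega)$ whose denominator is monic in $\omega$. These coefficients are therefore polynomials, and Lemma 3 gives $R(C)\ge4P-1$.

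*4) Hole depth.* As $h\to0$, the normalized integrand of $F$ converges weakly to $(\delta_1+\delta_{-1})/2$. By dominated convergence,

$$
\lim_{\epsilon\to0}\frac{C(\mathbf 0,\pi)}{C(\mathbf 0,0)}=\frac{\int f\cos(\pi B)\,d\mathbf k}{\int f\,d\mathbf k}.
$$

The right side tends to $-1$ as $b\to0$. Choose $b$ first and then $\epsilon$. ∎

## APPENDIX F: PROOF OF THEOREM 5(a) AND (b)

*1) The restriction in (b).* In (8), $D=\omega^4+a_2\omega^2+a_4$ with $a_2=\tau_c^{-2}-2\omega_0^2$ and $a_4=\omega_0^4$. Thus

$$
\mu_3=\sigma^2,\qquad\mu_5=-\sigma^2a_2,\qquad\mu_7=\sigma^2(a_2^2-a_4).
$$

If $R(C)\ge8$, these are polynomials, so $\sigma^2,a_2,a_4$ are rational. Let $X=\sigma^4\langle\mathbf k\rangle^{2\gamma}/4$. By (8), $X=\omega_0^4/\tau_c^2=a_4(a_2+2\sqrt{a_4})$, and hence

$$
X^2-2a_2a_4X+a_2^2a_4^2=4a_4^3.
$$

Since $2\gamma$ is odd, $X^2$ is rational while $X$ is not. This forces $a_2a_4=0$. Therefore $a_2=0$, which means $Q=1/\sqrt2$. By (9), $\rho\ge-e^{-\pi}f$, and integration over $\mathbf k$ bounds the hole depth.

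*2) The constructions.* Let $u=1+|\mathbf k|^2$, $m=\lceil\gamma\rceil$ and $s=m-\gamma/2$. For $L>1$ and $n\in\mathbb N$, define

$$
B=\frac{\int_0^ut^{s-1}(1-t/L)^{2n}\,dt}{\int_0^Lt^{s-1}(1-t/L)^{2n}\,dt}=u^sg(u).
$$

Here $g$ is a polynomial that is positive for $u>0$. Set $\omega_0=B$, $\tau_c=Q/B$ and

$$
\sigma^2=\frac2Q\,B^3u^{-\gamma/2}=\frac2Q\,u^{3m-2\gamma}g^3.
$$

Then $f=\langle\mathbf k\rangle^{-\gamma}$ and $D=\omega^4+(Q^{-2}-2)B^2\omega^2+B^4$.

In both cases $2\gamma\in\mathbb Z$, so $\sigma^2$ and $B^4$ are polynomials. In case (a), $B^2$ is also a polynomial, and we allow any $Q>1/2$. In case (b), we take $Q=1/\sqrt2$. Either way, $D$ and all $\mu_l$ are polynomials.

Furthermore, $D\asymp(\omega^2+B^2)^2$, $B\gtrsim\langle\mathbf k\rangle$ and $|\partial^\beta B|\lesssim B\langle\mathbf k\rangle^{-|\beta|}$. Thus (5) holds with $\kappa=1$, and the kernel is ridge-free by Lemma 3.

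As $n\to\infty$, $B\to1$ uniformly on $1\le u\le L$. Let $n\to\infty$ and then $L\to\infty$. The normalized temporal marginal converges pointwise to that of a single oscillator with $\omega_0=1$, whose hole depth is $\exp(-\pi/\sqrt{4Q^2-1})$. This equals $e^{-\pi}$ in case (b), and it tends to $1$ as $Q\to\infty$ in case (a). ∎

## APPENDIX G: PROOF OF THEOREM 6

Since $B(2\mathbf k)=(1+4|\mathbf k|^2)B(\mathbf k)$, we have $f(2\mathbf k)/f(\mathbf k)=2^{-\gamma}(1+O(|\mathbf k|^{-2}))$. Iteration gives $f\asymp\langle\mathbf k\rangle^{-\gamma}$, so the kernel is admissible. It is smooth for $\tau\ne0$, because $B$ exceeds every power. By isotropy, it remains to treat points $(\mathbf r,0)$ with $r_1>0$.

Replacing $|\mathbf k|^2$ by $\zeta\cdot\zeta$ extends $B$ to an entire function on $\mathbb C^d$, with

$$
|B(\zeta)|\le\exp\{c\log^2(2+|\zeta|)\}. \tag{12}
$$

Let $\zeta=\mathbf k+iy\mathbf e_1$ with $0\le y\le\epsilon\langle\mathbf k\rangle^{1/2}$ and $\epsilon\le1$. Then $B(\zeta)/B(\mathbf k)=\prod_n(1+w_n)$, where

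$$
\sum_n|w_n|\le\sum_n\frac{3\epsilon\langle\mathbf k\rangle^{3/2}}{4^n+|\mathbf k|^2}\le c'\epsilon\,\langle\mathbf k\rangle^{-1/2}\log(2+|\mathbf k|).
$$

Choose $\epsilon$ so that this is at most $1/4$. Then $|B(\zeta)/B(\mathbf k)-1|<1/2$, and the same estimate holds for the numerator of $f$. Hence $f$ is holomorphic in this region, with $|f(\zeta)|\le3$ and $\operatorname{Re}B(\zeta)\ge B(\mathbf k)/2$.

For $\tau>0$, Cauchy's theorem in the first coordinate gives

$$
C(\mathbf r,\tau)=(2\pi)^{-d}\int_\Gamma e^{i\zeta\cdot\mathbf r}f(\zeta)e^{-\tau B(\zeta)}\,d\zeta,\qquad\Gamma=\{\mathbf k+i\epsilon\langle\mathbf k\rangle^{1/2}\mathbf e_1\}.
$$

On $\Gamma$, the factor $|e^{i\zeta\cdot\mathbf r}|=e^{-\epsilon r_1\langle\mathbf k\rangle^{1/2}}$ dominates every power of $|\zeta|$ and, by (12), of $|B(\zeta)|$. Thus $C$ is smooth on $\{r_1>0,\ \tau\ge0\}$, up to the boundary, and

$$
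\partial_\tau^{2l+1}C(\mathbf r,0+)=-(2\pi)^{-d}\int_\Gamma e^{i\zeta\cdot\mathbf r}B(2^{-\gamma/2}\zeta)B(\zeta)^{2l}\,d\zeta.
$$

This integrand is entire, so we may translate $\Gamma$ by $iT\mathbf e_1$ for any $T>0$. By (12), the integral is $O\big(e^{-r_1T+c_l\log^2(2+T)}\big)$. Letting $T\to\infty$ shows that it vanishes.

All odd time derivatives therefore vanish at $\tau=0+$. Since $C$ is even in $\tau$, it is smooth across $\tau=0$ wherever $r_1>0$. ∎
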